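\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ddt}{\frac{d}{dt}}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\allowdisplaybreaks

\begin{document}

\title{Inertial primal-dual dynamics with growing extrapolation for nonconvex equality constrained optimization problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
He, Hu and Fang studied inertial primal-dual dynamics with damping $\alpha/t^r$ and extrapolation $\delta t^s$ for convex problems with linear constraints. We show that growing extrapolation makes both convexity and the penalty term unnecessary. Let $r<s$, and consider a smooth nonconvex objective, nonlinear equality constraints and nondegenerate KKT points. Every trajectory whose primal part is bounded, with independent constraint gradients at its cluster points, converges to a KKT pair. For almost every initial state the limit is a local minimizer. The coefficients do not depend on the problem. For linear constraints the result extends to $r=s>0$, and the rate $\mathcal O(1/t^2)$ of the Nesterov case is retained. For degenerate problems we find a sharp threshold. A \L ojasiewicz-type convergence theorem holds if the multiplier has slope less than $1$ along the feasible set. With slopes arbitrarily close to $1$, a quartic example has an open set of bounded trajectories that rotate forever, whatever the penalty parameter.
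\end{abstract}

\section{Introduction}

\subsection{Problem statement}

Let $f:\mathbb R^n\to\mathbb R$ and $h:\mathbb R^n\to\mathbb R^d$ be of class $C^\infty$, and let $J=h'$ be the Jacobian of $h$. To the problem
\begin{equation}\label{P}
\min_x\ f(x)\quad\text{s.t.}\quad h(x)=0,
\end{equation}
with Lagrangian $\cL(x,\lambda)=f(x)+\ip{\lambda}{h(x)}$, we attach the system
\begin{equation}\label{dyn}
\begin{cases}
\ddot x+\alpha_t\dot x=-\nabla f(x)-J(x)^T(\lambda+\delta_t\dot\lambda)-\sigma J(x)^Th(x),\\
\ddot\lambda+\alpha_t\dot\lambda=h(x)+\delta_tJ(x)\dot x,
\end{cases}
\qquad \alpha_t=\frac{\alpha}{t^r},\quad \delta_t=\delta t^s.
\end{equation}
Here $t\ge t_0>0$, $\alpha,\delta>0$, $\sigma\ge0$ and $0\le r\le s\le1$. For $h(x)=Ax-b$ this is the dynamic of He, Hu and Fang \cite{HHF}, with unit time scaling and no perturbation. They obtained convergence rates for convex $f$. We ask what the dynamic does when $f$ is not convex and $h$ is not affine.

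At points where $J$ is onto, put
\[
K=(JJ^T)^{-1}J,\qquad P=I-J^TK,\qquad \Lambda=-K\nabla f,\qquad G=\nabla f+J^T\Lambda=P\nabla f.
\]
Thus $P$ projects onto $\ker J$, $\Lambda$ is the least-squares multiplier, and $G$ is the projected gradient. A \emph{KKT point} is a point $x^*$ at which $J$ is onto, $h=0$ and $G=0$. Its multiplier is $\lambda^*=\Lambda(x^*)$. At such a point define
\[
Q=P\,\nabla^2_{xx}\cL(x^*,\lambda^*)\big|_{\ker J},\qquad
\chi(x^*)=\|\Lambda'(x^*)P\|=\|K\,\nabla^2_{xx}\cL(x^*,\lambda^*)\,P\|.
\]
The point is \emph{nondegenerate} if $Q$ is invertible. It is a strict local minimizer if $Q$ is positive definite.

We call a solution $z=(x,\lambda)$ of \eqref{dyn} on $[t_0,+\infty)$ \emph{regular} if $x(\cdot)$ is bounded and $J$ is onto at its cluster points. Nothing is assumed about $\lambda$, the velocity or feasibility. Proposition \ref{prop} gives sufficient conditions for regularity in terms of the data.

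We prove that regular trajectories become feasible and have bounded multipliers (Theorem \ref{thm1}). If the KKT points are nondegenerate, they converge, and almost all of them converge to local minimizers (Theorems \ref{thm2} and \ref{thm5}). For degenerate problems, a \L ojasiewicz inequality together with $\chi<1$ gives convergence (Theorem \ref{thm3}), and the constant $1$ cannot be increased (Theorem \ref{thm4}).

\subsection{Related works}

\subsubsection{Inertial primal-dual dynamics}

The case $r=s=1$ with linear constraints is due to Zeng, Lei and Chen \cite{ZLC}. General coefficients were treated in \cite{ACFR,HHF}. Bo\c t and Nguyen \cite{BN} proved convergence of the trajectory for $r=s=1$, and He, Huang, Xiao and Fang \cite{HHXF} obtained convergence and $o(1/t^2)$ rates without a Lipschitz gradient. He \cite{He} treated convex nonlinear inequality constraints. These works assume convexity, and their energies are centred at a saddle point of the Lagrangian. Problem \eqref{P} need not have one.

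\subsubsection{Inertial dynamics for nonconvex functions}

Without constraints, Haraux and Jendoubi proved convergence for analytic $f$ under constant damping \cite{HJ1} and under sufficiently slowly vanishing damping \cite{HJ2}. Cabot, Engler and Gadat \cite{CEG} studied general vanishing damping. Goudou and Munier \cite{GM} proved generic convergence of the heavy ball system to local minimizers. These arguments start from the decay of the mechanical energy, which fails for \eqref{dyn}.

\subsubsection{Lagrangian methods for nonconvex problems}

Primal-dual flows are classically stabilized near a local minimizer by a sufficiently large penalty \cite{PB}; see \cite{VC} for a recent local theory based on convexification. Hong, Razaviyayn and Lee \cite{HRL} proved convergence to second-order stationary points under linear constraints with a large penalty. Bolte, Sabach and Teboulle \cite{BST} proved convergence of multiplier methods with an adaptively increased penalty. The inertial methods of Muehlebach and Jordan \cite{MJ} handle nonlinear constraints by imposing constraints on the velocity. System \eqref{dyn} has no tuned parameter and no subproblem. The matrices $K$ and $P$ appear only in our analysis.

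We borrow several ideas. That extrapolation can act as a penalty was observed for a first-order method in \cite{RL}. The function $F$ below is Fletcher's \cite{Fl}. The variables $m$ and $w$ are guiding-centre corrections, as for a particle in a strong magnetic field \cite{No}. The cross term $\ip{G}{\dot x}$ is used as in \cite{HJ1,HJ2}, and Sard's theorem as in \cite{Be}. The proof of Theorem \ref{thm2}(ii) adapts the cone argument of stable manifold theory.

\subsection{Organisation}

Section 2 builds the energy and treats the cases $r<s$ and $r=s$ in turn. Section 3 lists what remains open. The Appendix contains the differentiation of the energy and a comparison lemma.

\section{Main results}

We consider two regimes.
\begin{itemize}
\item[(A)] $0\le r<s\le1$, with $(1+r)\delta<1$ if $s=1$.
\item[(B)] $0<r=s\le1$ and $h(x)=Ax-b$ with $A$ onto. Moreover $\alpha\delta>1$ if $s<1$, and $2\le1/\delta<\alpha-1$ if $s=1$.
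\end{itemize}
Every initial state $(z(t_0),\dot z(t_0))$ determines a unique maximal solution. It is global if $x$ stays bounded, because the system is affine in $(\lambda,\dot z)$.

Replacing $f$ by $f+\frac\sigma2\|h\|^2$ changes neither $G$, nor the KKT points and their multipliers, nor $Q$ and $\chi$. We therefore absorb the penalty into $f$ and take $\sigma=0$ in the proofs. The letters $c,C$ denote positive constants that may change from line to line. Functions of $x$ are evaluated at $x(t)$.

Put
\[
\kappa_t=\alpha_t\delta_t-1+\dot\delta_t,\qquad B_t=\delta_t^2/\kappa_t,\qquad \gamma_t=\delta_t\dot B_t/B_t .
\]
In both regimes, for large $t$, we have $\kappa_t\asymp\alpha_t\delta_t$, $B_t\asymp\delta_t/\alpha_t$ and $0\le\gamma_t\le1$. Indeed, $\gamma_t\to0$ if $s<1$, $\gamma_t\to(1+r)\delta$ if $r<s=1$, and $\gamma_t=2\delta$ if $r=s=1$. Define
\[
F=f+\ip{\Lambda}{h},\quad N=K^Th,\quad e=\lambda-\Lambda,\quad
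m=B_t\Big(h-\frac{\dot\lambda}{\delta_t}\Big),\quad w=\frac{K\dot x}{\delta_t},
\]
and
\[
D^2=\|\dot z\|^2+\|G\|^2,\qquad \varrho^2=\|e\|^2+\|m\|^2,\qquad \omega=\varrho/\delta_t .
\]
By the definition of $m$,
\begin{equation}\label{hb}
\|h\|\le\|\dot\lambda\|/\delta_t+C\alpha_t\omega .
\end{equation}
Our energy functions are
\[
E=\tfrac12\|\dot z\|^2+F+\frac1{\delta_t}\big(\ip N{\dot x}+\ip e{\dot\lambda}\big),\qquad
V=E+\varepsilon\alpha_t\ip G{\dot x}.
\]

The following relations are derived in Appendix \ref{appA}. They hold for large $t$ while $x$ stays in a compact set on which $J$ is onto. In \eqref{vir}, $X$ is any smooth vector field with $JX=0$.
\begin{align}
\delta_t\ddt(\lambda-m)&=(1-\gamma_t)\big(\lambda-(\lambda-m)\big),\label{meq}\\
\delta_t\ddt(\lambda+w)+(\lambda+w)&=\Lambda+\dot K\dot x+\mathcal O(\alpha_t\|\dot x\|),\label{leq}\\
\ddt\ip X{\dot x}&=\ip{X'\dot x}{\dot x}-\alpha_t\ip X{\dot x}-\ip XG,\label{vir}
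\end{align}
\begin{equation}\label{Eeq}
\dot E=-\alpha_t\|\dot z\|^2+\frac{\ip{\dot N}{\dot x}+\|\dot\lambda\|^2}{\delta_t}
+\frac{\ip{\dot\Lambda}m}{B_t}-\frac{\alpha_t+s/t}{\delta_t}\big(\ip N{\dot x}+\ip e{\dot\lambda}\big).
\end{equation}
Equation \eqref{meq} says that $\lambda-m$ is a running average of $\lambda$. Hence, for large $t_1$,
\begin{equation}\label{mb}
\sup_{[t_1,t]}\|m\|\le\|\lambda(t_1)-m(t_1)\|+2\sup_{[t_1,t]}\|\lambda\| .
\end{equation}

\begin{lemma}\label{diss}
Assume (A) or (B), and let $\cK$ be a compact set on which $J$ is onto. For every sufficiently small $\varepsilon>0$ there are $c,C,T>0$, independent of the solution, such that
\begin{equation}\label{Vd}
\dot V\le-c\,\alpha_tD^2+C\alpha_t\omega^2
\end{equation}
whenever $t\ge T$ and $x(t)\in\cK$.
\end{lemma}

\begin{proof}
Under (A), the second term of \eqref{Eeq} is at most $C\|\dot z\|^2/\delta_t=o(\alpha_t)\|\dot z\|^2$. Under (B) we have $\dot N=(I-P)\dot x$, so this term is at most $\alpha_t\|\dot z\|^2/(\alpha\delta)$, and $\alpha\delta>1$. By \eqref{hb}, the last two terms are at most $C\alpha_t(\omega\|\dot z\|+\|\dot z\|^2/\delta_t^2)$. Young's inequality gives
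\begin{equation}\label{Ed}
\dot E\le-c\,\alpha_t\|\dot z\|^2+C\alpha_t\omega^2 .
\end{equation}
By \eqref{vir}, $\ddt(\alpha_t\ip G{\dot x})\le\alpha_t(C\|\dot x\|^2-\frac12\|G\|^2)$. Add a small multiple of this to \eqref{Ed}.
\end{proof}

For a regular trajectory, $\cK$ will be a compact neighbourhood of the cluster set of $x(\cdot)$ on which $J$ is onto. We write $Z$ for the set of KKT points in $\cK$. By Sard's theorem, applied to $f$ on the manifold $\{h=0,\ J\text{ onto}\}$, the compact set $f(Z)$ has empty interior.

\subsection{Case $0\le r<s\le1$}

\begin{theorem}\label{thm1}
Assume (A), and let $z$ be a regular trajectory. Then:
\begin{itemize}
\item[(i)] $\lambda$, $m$ and $\dot z$ are bounded, and $\|h(x(t))\|=\mathcal O(t^{-s})$.
\item[(ii)] $V(t)$ converges to the value $\ell$ of $f$ at a KKT point that is a cluster point of $x(\cdot)$, and
\[
\frac1t\int_t^{2t}D^2=o(t^{r-1})+\mathcal O(t^{-2s}).
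\]
\item[(iii)] Suppose that $\int_t^{t+1}D^2\to0$, which always holds if $r=0$. Then $D(t)\to0$, $f(x(t))\to\ell$, and all cluster points of $x(\cdot)$ are KKT points. If also $x(t)\to x^*$, then $\lambda(t)\to\Lambda(x^*)$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Take $t_1$ large, with $x(t)\in\cK$ for $t\ge t_1$, and put $M(t)=1+\sup_{[t_1,t]}\|\lambda\|$. By \eqref{mb}, $\|m\|\le CM$.

The function $g=\dot\lambda-\delta_th=-\delta_tm/B_t$ satisfies $\dot g=-\alpha_tg-\kappa_th$. Since $\|\kappa_th\|\le C\alpha_t\delta_t$ and $\delta_t$ increases, $\|g\|\le C\delta_t$. Thus $\|m\|\le CB_t$, and so $\|m\|^2/B_t\le CM$.

It follows that
\[
H=\tfrac12\|\dot z\|^2+\cL(x,\lambda)-\|m\|^2/B_t
\]
satisfies $|H-\frac12\|\dot z\|^2|\le CM$. Since $\alpha_t\delta_t\to\infty$, identity \eqref{Heq} of the Appendix gives
\[
\dot H\le-\tfrac12\alpha_t\|\dot z\|^2+CM/\delta_t\le-\alpha_t(H-CM).
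\]
As $M$ is nondecreasing, we get $|H|+\|\dot z\|^2\le CM$.

Let $t_2\ge t_1$, and let $I\subset[t_2,t]$ be an interval with $\int_I du/\delta_u\le1$. Integrating the first inequality for $\dot H$ gives $\int_I\alpha_u\|\dot z\|^2du\le CM(t)$. Hence
\[
\int_I\|\dot z\|^2\frac{du}{\delta_u}\le\frac{CM(t)}{\alpha_{t_2}\delta_{t_2}},
\]
with $C$ independent of $t_2$. The right side of \eqref{leq} is $\mathcal O(1+\|\dot x\|^2)$. Solve \eqref{leq} by variation of constants in the time $\int du/\delta_u$, and sum over intervals of unit length in that time. This yields
\[
\|\lambda(t)+w(t)\|\le\|\lambda(t_2)+w(t_2)\|+C+\frac{CM(t)}{\alpha_{t_2}\delta_{t_2}} .
\]
Fix $t_2$ so that the last term is at most $M(t)/2$. Since $\|w\|\le C\sqrt M$, we obtain $M\le C+C\sqrt M+M/2$. Thus $M$ is bounded, and so are $m$ and $\dot z$. The estimate for $h$ follows from \eqref{hb}.

(ii) By (i), $V$ is bounded and $\omega=\mathcal O(t^{-s})$. Moreover:
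\begin{equation}\label{star}
\text{if }t_j\to\infty,\ D(t_j)\to0\text{ and }x(t_j)\to\bar x,\text{ then }\bar x\in Z\text{ and }V(t_j)\to f(\bar x).
\end{equation}
Let $\ell'\notin f(Z)$. By \eqref{star}, $D$ is bounded away from zero at all large times at which $V=\ell'$. By \eqref{Vd}, $\dot V<0$ at all sufficiently large such times. Hence $\liminf V<\ell'<\limsup V$ is impossible. Such numbers $\ell'$ are dense, so $V$ has a limit $\ell$.

Integrating \eqref{Vd} over $[t,2t]$ gives the stated estimate. In particular $\liminf D=0$, and \eqref{star} identifies $\ell$.

(iii) If $r=0$, the hypothesis follows by integrating \eqref{Vd} over $[t,t+1]$. Under the hypothesis, $G(x(t))\to0$, because this function is Lipschitz in $t$. The cluster set is therefore a connected subset of $Z$, and $f$ is constant on it. Since $V=f(x)+\frac12\|\dot z\|^2+o(1)$, the speed $\|\dot z\|$ has a limit, which must be $0$. The last assertion follows from \eqref{leq} and $\int^\infty dt/\delta_t=\infty$.
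\end{proof}

Let $\theta\in[\frac12,1)$. We say that a KKT point $x^*$ has \emph{\L ojasiewicz exponent} $\theta$ if
\[
|f(x)-f(x^*)|^\theta\le C\|G(x)\|\quad\text{for all feasible $x$ near $x^*$}.
\]
If $f$ and $h$ are analytic, every compact set of KKT points has a common exponent $\theta<1$. This is the gradient inequality \cite{Lo} in analytic charts of the feasible set.

Suppose that all KKT cluster points of a regular trajectory have exponent $\theta$. We claim that, for large $t$,
\begin{equation}\label{loj}
|F-\ell|^\theta+|V-\ell|^\theta\le C(D+\omega).
\end{equation}
Only times at which $D$ is small need attention. By \eqref{star}, $x$ is then near the compact set of KKT cluster points with value $\ell$. Let $\pi(x)$ be the nearest feasible point. Then $\|x-\pi(x)\|\le C\|h\|$, and $\nabla F(\pi(x))=G(\pi(x))$ is orthogonal to $x-\pi(x)$. Thus $F(x)=f(\pi(x))+\mathcal O(\|h\|^2)$, and $|F-\ell|^\theta\le C(\|G\|+\|h\|)$. Now \eqref{loj} follows from \eqref{hb} and $|V-F|\le C(D^2+\omega^2)$.

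\begin{theorem}\label{thm2}
Assume (A), and suppose that all KKT points are nondegenerate.
\begin{itemize}
\item[(i)] Every regular trajectory converges to a KKT pair $z^*=(x^*,\lambda^*)$, and
\[
\|x(t)-x^*\|+\|\dot z(t)\|=o(t^{-s}),\qquad |f(x(t))-f(x^*)|+\|h(x(t))\|=o(t^{-r-s}).
\]
If $s<1$, then $\|z(t)-z^*\|+\|\dot z(t)\|=\mathcal O(t^{-k})$ for every $k$.
\item[(ii)] The initial states of those regular trajectories whose limit is not a strict local minimizer form a Lebesgue null set.
\end{itemize}
\end{theorem}

\begin{proof}
Near a KKT point $x^*$ put $y=P(x^*)(x-x^*)$, so that $x-x^*=y+\mathcal O(\|h\|+\|x-x^*\|^2)$. From $G=P(x)\nabla_x\cL(x,\lambda^*)$ and $F=\cL(x,\lambda^*)+\ip{\Lambda-\lambda^*}h$ we get
\begin{equation}\label{tay}
\begin{aligned}
G&=Qy+\mathcal O(\|x-x^*\|^2+\|h\|),\\
F-f(x^*)&=\tfrac12\ip{Qy}y+\mathcal O(\|x-x^*\|^3+\|x-x^*\|\|h\|).
\end{aligned}
\end{equation}
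In particular $\|x-x^*\|\le C(\|G\|+\|h\|)$. So KKT points are isolated and have exponent $\frac12$.

\emph{Step 1: convergence.} By \eqref{Vd} and \eqref{loj},
\begin{equation}\label{Vl}
\dot V\le-c\,\alpha_t|V-\ell|+C\alpha_t\omega^2 .
\end{equation}
Since $r<1$, Lemma \ref{cmp} gives $V-\ell=\mathcal O(t^{-2s})$. Then \eqref{Vd} gives $\int_t^{t+1}D^2=\mathcal O(t^{r-2s})\to0$. By Theorem \ref{thm1}(iii) and the finiteness of $Z$, we have $z(t)\to z^*$ and $\dot z\to0$. Since $\lim\gamma_t<1$, equation \eqref{meq} gives $m\to0$. Thus $\omega=o(t^{-s})$, and Lemma \ref{cmp} now gives $V-\ell=o(t^{-2s})$.

\emph{Step 2: rates.} Let $\Pi$ be the orthogonal projection onto the negative eigenspace of $Q$. Put
\[
y_-=\Pi(x-x^*),\qquad R^2=\|x-x^*\|^2+\|\dot z\|^2,\qquad \eta=\omega^2+|V-\ell| .
\]
By \eqref{hb}, $\|h\|\le o(R)+C\omega$. If $\varepsilon$ is small, \eqref{tay} gives $V-\ell\ge cR^2-C\|y_-\|^2-C\omega^2$. Therefore
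\begin{equation}\label{Rb}
R^2\le C(\|y_-\|^2+\eta).
\end{equation}
Take $X=P(x)y_-$ in \eqref{vir}, and let $u=\ip X{\dot x}+\frac12\alpha_t\|y_-\|^2$. We have $X=y_-+o(R)$, $X'=\Pi+o(1)$ and $|u|\le CR^2$. By \eqref{tay} and \eqref{Rb},
\[
\dot u=\|\dot y_-\|^2-\ip{Qy_-}{y_-}+o(R^2)+\mathcal O(R\omega)\ge cR^2-C\eta .
\]
Lemma \ref{cmp}, applied to $-u$ with constant $b$, gives $u=o(t^{-2s})$. Integrating the last inequality, we get $\int_t^{t+1}R^2=o(t^{-2s})$. Since $\|x(t)-x^*\|^2\le2\int_t^{t+1}R^2$, \eqref{Rb} gives $R=o(t^{-s})$. The estimates for $h$ and $f$ follow from \eqref{hb} and $f-f(x^*)=\mathcal O(R^2+\|h\|)$.

The same argument, starting from \eqref{Vl}, shows that $\varrho=\mathcal O(t^{-k})$ implies $R=\mathcal O(t^{-k-s})$. Suppose $s<1$. By \eqref{leq} and \eqref{meq}, Lemma \ref{cmp} applies first to $\|\lambda+w-\lambda^*\|$ and then to $\|\lambda-m-\lambda^*\|$. It gives $\varrho=\mathcal O(t^{-k-s})$. Iteration completes the proof of (i).

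\emph{Step 3: proof of (ii).} There are countably many KKT points. Fix one, $x^*$, at which $Q$ has a negative eigenvalue. Write \eqref{dyn} as
\[
\ddot z+\alpha_t\dot z+\delta_tS(x)\dot z+\Psi(z)=0,\qquad
S=\begin{pmatrix}0&J^T\\-J&0\end{pmatrix},\quad \Psi=(\nabla_x\cL,-h),
\]
and put $S_*=S(x^*)$ and $\alpha_\infty=\lim\alpha_t$. Let $\rho\in(0,1)$ be small. The constants below do not depend on $\rho$.

Let $T$ be an integer so large that $\delta_T\ge\rho^{-3}$ and $\alpha_T-\alpha_\infty\le\rho$. Let $\Sigma_T$ be the closed set of states at time $T$ whose solutions satisfy, for all $t\ge T$,
\begin{equation}\label{tube}
\|z-z^*\|+\|\dot z\|\le\rho^2,\qquad \delta_t(\|x-x^*\|+\|\dot z\|)\le\rho^2 .
\end{equation}
By (i), a regular trajectory with limit $z^*$ passes through $\Sigma_T$ for all large $T$. The flow from $t_0$ to $T$ is a diffeomorphism between open sets. So it suffices to show that $\Sigma_T$ is null.

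By \eqref{tube}, the difference $\Delta$ of two solutions starting in $\Sigma_T$ satisfies
\begin{equation}\label{diff}
\ddot\Delta+\alpha_t\dot\Delta+\delta_tS_*\dot\Delta+\Psi'(z^*)\Delta=\mathcal O\big(\rho^2(\|\Delta\|+\|\dot\Delta\|)\big).
\end{equation}
Split $\Delta=\Delta_0+\zeta$ with $\Delta_0\in\ker S_*=\ker J(x^*)\times\{0\}$ and $\zeta\in\operatorname{ran}S_*$. The skew matrix $S_*$ is invertible on its range. Put
\[
v=(\Delta_0,\dot\Delta_0),\qquad \zeta_1=\rho^{-1}(\zeta+\delta_t^{-1}S_*^{-1}\dot\zeta),\qquad \zeta_2=\rho\dot\zeta,\qquad W=\|v\|+\|\zeta_1\|+\|\zeta_2\| .
\]
Then $\|\zeta\|\le C\rho W$ and $\|\dot\zeta\|\le W/\rho$. Project \eqref{diff} onto the two subspaces. The term $\delta_tS_*\dot\zeta$ cancels in $\dot\zeta_1$, and it is orthogonal to $\zeta_2$. We obtain
\[
\dot v=\mathcal Av+\mathcal O(\rho W),\qquad \|\dot\zeta_1\|\le C\rho W,\qquad \ddt\|\zeta_2\|^2\le C\rho W^2,\qquad
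\mathcal A=\begin{pmatrix}0&I\\-Q&-\alpha_\infty I\end{pmatrix}.
\]
The matrix $\mathcal A$ has a positive eigenvalue. Split $v=v_u+v_c$ according to the eigenvalues with positive and with nonpositive real part. In an adapted inner product there is $\nu>0$ with $\ip{\mathcal Av_u}{v_u}\ge2\nu\|v_u\|^2$ and $\ip{\mathcal Av_c}{v_c}\le\nu\|v_c\|^2$. Hence
\[
\Gamma=\|v_u\|^2-\|v_c\|^2-\|\zeta_1\|^2-\|\zeta_2\|^2
\]
satisfies $\dot\Gamma\ge3\nu\Gamma+(c-C\rho)W^2\ge3\nu\Gamma$ for small $\rho$. Since $\Gamma$ is bounded, $\Gamma(T)\le0$.

Consequently, each line in the direction of a fixed unstable eigenvector of $\mathcal A$ (with $\zeta=\dot\zeta=0$) meets $\Sigma_T$ at most once. By Fubini's theorem, $\Sigma_T$ is null.
\end{proof}

\begin{proposition}\label{prop}
Assume (A) or (B).
\begin{itemize}
\item[(i)] Let $\cK$ be a compact set on which $J$ is onto. Let $x_0\in\operatorname{int}\cK$ be feasible, with $f(x_0)<f(x)$ for all feasible $x\in\partial\cK$, and let $\lambda_0\in\mathbb R^d$. If $t_0$ is large enough, all initial states near $(x_0,\lambda_0,0,0)$ give regular trajectories with $x(t)\in\cK$.
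\item[(ii)] Let $h(x)=Ax-b$ with $A$ onto, and let $\nabla f$ be Lipschitz. Suppose that, for some feasible $\bar x$ and some $\mu>0$,
\[
\ip{\nabla f(x)}{x-\bar x}\ge\mu\|x-\bar x\|^2-C\quad\text{for all feasible }x.
\]
Then every trajectory is regular, for every $t_0>0$.
\end{itemize}
\end{proposition}

\begin{proof}
(i) Choose $\ell'\notin f(Z)$ larger than $f(x_0)$ and smaller than the values of $f$ at feasible points of $\partial\cK$. Consider the maximal time interval on which $x\in\operatorname{int}\cK$, $V<\ell'$ and $\varrho<\bar\varrho$.

If $\delta_{t_0}\ge\bar\varrho\ge1$, the inequality $V<\ell'$ bounds $\|\dot z\|$ independently of $\bar\varrho$ and $t_0$. We may assume $\|m(t_0)\|\le1$. Then \eqref{leq} and \eqref{mb} give $\varrho\le C_1$, with $C_1$ also independent of $\bar\varrho$ and $t_0$. Take $\bar\varrho=C_1+1$. By \eqref{hb}, $\|h\|\le C/\delta_{t_0}$.

For large $t_0$, compactness shows that $V=\ell'$ forces $D\ge c$, and then $\dot V<0$. So $V$ cannot reach $\ell'$. Finally $V\ge f(x)-C\varepsilon^2-C/\delta_{t_0}$, so $x$ cannot reach $\partial\cK$ if $\varepsilon$ is small and $t_0$ is large. The interval is therefore unbounded.

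(ii) Solutions are global because the vector field is Lipschitz. Estimate \eqref{Ed} used only bounds on $K$, $N'$ and $\Lambda'$, which now hold everywhere. Put $y=P(x-\bar x)$, $R^2=\|y\|^2+\|\dot z\|^2$ and $W=E+\varepsilon\alpha_t\ip y{\dot x}$. We have
\[
F=f(\bar x+y)+\mathcal O(\|h\|^2),\qquad \ip yG\ge\mu\|y\|^2-C-C\|y\|\|h\|,
\]
and $c\|y\|^2-C\le f(\bar x+y)\le C(1+\|y\|^2)$. For small $\varepsilon$ and large $t$, \eqref{hb}, \eqref{vir} and \eqref{Ed} give
\[
cR^2-C(1+\omega^2)\le W\le C(R^2+1+\omega^2),\qquad \dot W\le-c\,\alpha_tR^2+C\alpha_t(1+\omega^2).
\]
Taking suprema over $[t_1,t]$, we get $\sup R\le C(t_1)+C\sup\varrho/\delta_{t_1}$. On the other hand $\|\Lambda\|\le C(1+R+\omega)$, so \eqref{leq} and \eqref{mb} give
\[
\sup\varrho\le C(t_1)+C\sup R+C\sup\varrho/\delta_{t_1}.
\]
Only the constants $C(t_1)$ depend on $t_1$. For large $t_1$ the two inequalities bound $R$ and $\varrho$, and hence $x$.
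\end{proof}

\begin{remark}
Part (i) covers compact feasible manifolds on which $J$ is onto, such as spheres and Stiefel manifolds. It also covers small balls around strict local minimizers. Thus, in Theorem \ref{thm2}, each local minimizer attracts an open set of initial states once $t_0$ is large. By Sard's theorem, the nondegeneracy assumption holds after almost every linear perturbation of $f$.
\end{remark}

\begin{remark}
Growth of the extrapolation is essential. Let $r=s=0$, $f(x)=-\mu x^2/2$ and $h(x)=x$. The characteristic polynomial of \eqref{dyn} is
\[
(\zeta^2+\alpha\zeta+\sigma-\mu)(\zeta^2+\alpha\zeta)+(1+\delta\zeta)^2 .
\]
For any $\alpha,\delta,\sigma$ it has a positive root when $\mu$ is large, so almost all trajectories are unbounded. Under (A), all trajectories of this problem converge for every $\mu$, even with $\sigma=0$.
\end{remark}

\subsection{Case $0\le r<s<1$ with degenerate KKT points}

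The term $\omega^2$ in \eqref{Vd} reflects a feedback: motion along the feasible set changes $\Lambda$, and the lag of the multiplier then drives further motion. The number $\chi$ decides whether this feedback is dissipated.

\begin{theorem}\label{thm3}
Let $0\le r<s<1$, and let $z$ be a regular trajectory. Suppose that its KKT cluster points satisfy $\chi<1$ and have a common \L ojasiewicz exponent $\theta<1/(1+r)$. Then $\int_{t_0}^\infty\|\dot z\|\,dt<\infty$, and $z(t)$ converges to a KKT pair. The condition on $\theta$ is automatic if $r=0$ and $f,h$ are analytic.
\end{theorem}

\begin{proof}
\emph{Step 1: all cluster points are KKT points.} For real $a$ we have $|a|^{2\theta}\ge t^{-s(2\theta-1)}(|a|-t^{-s})$. So \eqref{Vd} and \eqref{loj} give
\[
\dot V\le b(t)\big(-|V-\ell|+Ct^{-s}\big),\qquad b(t)=c\,\alpha_tt^{-s(2\theta-1)} .
\]
Since $2\theta-1<1-r$, we have $tb(t)\to\infty$. By Lemma \ref{cmp}, $V-\ell=\mathcal O(t^{-s})=o(\alpha_t)$. Then \eqref{Vd} gives $\int_t^{t+1}D^2\to0$, and Theorem \ref{thm1}(iii) applies.

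\emph{Step 2: a strict Lyapunov function.} Let $\widehat\Lambda=\Lambda\circ\pi$ and $u=\ddt\widehat\Lambda(x(t))$. On the feasible set $\widehat\Lambda'=\Lambda'P$. Hence there is $\bar\chi<1$ with $\|u\|\le\bar\chi\|\dot x\|$ for large $t$. Put
\[
q=\widehat\Lambda-\lambda-w,\quad p=m+w,\quad \bar q=q/\delta_t,\quad \bar p=p/\delta_t,\quad Y^2=\|\dot z\|^2+\omega^2 .
\]
By \eqref{hb}, the quantities $N$, $\Lambda-\widehat\Lambda$ and $w$ are $\mathcal O(Y)$. Thus $\bar q=-e/\delta_t+o(Y)$ and $\bar p=m/\delta_t+o(Y)$. In particular $Y^2\asymp\|\dot z\|^2+\|\bar q\|^2+\|\bar p\|^2$. Since $\gamma_t\to0$, equations \eqref{leq} and \eqref{meq} give
\begin{equation}\label{slow}
\dot w=\bar q-\dot\lambda+o(Y),\qquad \dot q=u-\bar q+o(Y),\qquad \dot p=\bar q-\bar p+o(Y).
\end{equation}
As $1/\delta_t+1/t=o(\alpha_t)$ and $B_t\sim\delta_t/\alpha_t$, identity \eqref{Eeq} becomes
\[
\alpha_t^{-1}\dot E=-\|\dot x\|^2-\|\dot\lambda\|^2+\ip{\dot\Lambda}{\bar p}+\ip{\bar q}{\dot\lambda}+o(Y^2).
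\]
Define
\[
\Theta=\tfrac12\|q\|^2+\tfrac12\|p\|^2-\ip{\Lambda-\widehat\Lambda}p-\ip wq .
\]
By \eqref{slow},
\[
\delta_t^{-1}\dot\Theta=\ip{\bar q}{u-\bar q}+\ip{\bar p}{\bar q-\bar p}-\ip{\dot\Lambda-u}{\bar p}+\ip{\dot\lambda-\bar q}{\bar q}+o(Y^2).
\]
Also $|\Theta|\le C\delta_t^2Y^2$ and $\delta_t=o(t)$, so $\Theta\ddt(\alpha_t/\delta_t)=o(\alpha_tY^2)$. Adding and completing squares, we find
\begin{align*}
\frac1{\alpha_t}\ddt\Big(E+\frac{\alpha_t}{\delta_t}\Theta\Big)
={}&\|u\|^2-\|\dot x\|^2-\|\dot\lambda-\bar q\|^2\\
&-\tfrac12\big(\|u-\bar q\|^2+\|u-\bar p\|^2+\|\bar p-\bar q\|^2\big)+o(Y^2).
\end{align*}
Because $\bar\chi<1$, the right side is at most $-cY^2$ for large $t$. As in Lemma \ref{diss}, for small $\varepsilon'>0$ the function
\[
U=E-\ell+\frac{\alpha_t}{\delta_t}\Theta+\varepsilon'\alpha_t\ip G{\dot x}
\]
satisfies
\begin{equation}\label{Ud}
\dot U\le-c\,\alpha_t(D+\omega)^2 .
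\end{equation}

\emph{Step 3: finite length.} Since $\Theta$ is bounded, $U\to0$, and so $U\ge0$ for large $t$. By \eqref{loj},
\[
U\le C(D+\omega)^{1/\theta}+C\alpha_t\delta_t(D+\omega)^2 .
\]
Therefore $\dot U\le-c\min\{\alpha_tU^{2\theta},U/\delta_t\}$. The assumption on $\theta$ allows us to choose $k>1+r$ with $k(2\theta-1)<1-r$. For large $t$, the inequality $U\ge t^{-k}$ then implies $\dot U\le-(k+1)U/t$. Hence $U=\mathcal O(t^{-k})$.

By \eqref{Ud} and the Cauchy--Schwarz inequality, $\int_t^{2t}\|\dot z\|\le Ct^{(1+r-k)/2}$. Summing over dyadic intervals gives finite length, and Theorem \ref{thm1}(iii) identifies the limit.
\end{proof}

To show that the threshold is sharp, identify $\mathbb R^4$ with $\mathbb C^2$ and consider
\begin{equation}\label{ex}
\min_{x=(y,v)}\ \tfrac14(|y|^2-1)^2-\chi\operatorname{Re}(\bar yv)\quad\text{s.t.}\quad v=0,
\end{equation}
where $\chi>0$ is a constant. The KKT points are the origin and the circle of global minimizers $\{|y|=1,\ v=0\}$. All of them have exponent $\frac12$, and $\chi(x^*)=\chi$. So for $\chi<1$ every bounded trajectory converges.

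\begin{theorem}\label{thm4}
There is $\chi_0>1$ with the following property. Let $1<\chi<\chi_0$, $0\le r<s<1$, $\alpha,\delta,t_0>0$ and $\sigma\ge0$. For a nonempty open set of initial states, the trajectory of \eqref{dyn} for problem \eqref{ex} is bounded, the cluster set of $x(\cdot)$ is the whole circle of minimizers, and
\[
\liminf_{t\to\infty}\|\nabla_x\cL(x(t),\lambda(t))\|>0 .
\]
\end{theorem}

\begin{proof}
\emph{Step 1: a limit system.} On $\mathbb C^2$ consider the vector field
\[
\Phi(\xi)=\big(1-\xi_1-i\Omega\xi_1,\ \ 1-\xi_1-\xi_2-i\Omega\xi_2\big),\qquad \Omega=\chi^2\operatorname{Im}\xi_2 .
\]
If $\Omega$ is frozen at a value $\nu$, the field vanishes at
\[
\xi^\nu=\Big(\frac1{1+i\nu},\frac{i\nu}{(1+i\nu)^2}\Big),\qquad \operatorname{Im}\xi_2^\nu=\nu\psi(\nu),\qquad \psi(\nu)=\frac{1-\nu^2}{(1+\nu^2)^2}.
\]
For $\chi>1$ there is a unique $\nu\in(0,1)$ with $\chi^2\psi(\nu)=1$, and then $\Phi(\xi^\nu)=0$. As $\chi\downarrow1$ we have $\nu\to0$, and the eigenvalues of the real Jacobian $\Phi'(\xi^\nu)$ tend to $-1,-1,-2,0$.

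This Jacobian is a rank-one perturbation of the Jacobian with frozen $\Omega$, whose determinant is $(1+\nu^2)^2$. The determinant formula for rank-one perturbations gives
\[
\det\Phi'(\xi^\nu)=(1+\nu^2)^2\Big(1-\chi^2\frac{d}{d\nu}\big(\nu\psi(\nu)\big)\Big)=-(1+\nu^2)^2\chi^2\nu\psi'(\nu)>0 .
\]
So for $\chi$ close to $1$ the small eigenvalue is negative as well. A quadratic Lyapunov function then provides a closed ellipsoid $\mathcal U$, centred at $\xi^\nu$, on whose boundary $\Phi$ points strictly inward. We take it so small that $\Omega\ge\nu/2$ and $\xi_1\ne1$ on $\mathcal U$.

\emph{Step 2: the fast variables.} With the penalty absorbed into $f$,
\[
\Lambda=\chi y-\sigma v,\qquad G=\big((|y|^2-1)y-\chi v,\,0\big),\qquad F=\tfrac14(|y|^2-1)^2-\tfrac\sigma2|v|^2 .
\]
Write $y=|y|e^{i\vartheta}$ and $L=\operatorname{Im}(\bar y\dot y)=|y|^2\dot\vartheta$. Put
\[
\varphi=\vartheta+L/\alpha_t,\qquad \xi=\chi^{-1}e^{-i\varphi}(\lambda+w,\ m+w).
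\]
At a large time $T$, consider the state $y=1$, $v=\chi\xi_2^\nu/B_T$, $\lambda=\chi\xi_1^\nu$, $\dot z=0$. It has $\xi=\xi^\nu$ and $V\le0$. All sufficiently close states satisfy $V(T)<\delta_T^{-2}$ and
\begin{equation}\label{boot}
\big||y|-1\big|<\tfrac12,\qquad |v|<1,\qquad \|\dot z\|<1,\qquad \xi\in\operatorname{int}\mathcal U .
\end{equation}
Take such a state, and work on the maximal interval $[T,T')$ on which \eqref{boot} holds. All estimates below are uniform in $T$ and in the state.

On this interval $\varrho\le C$. By \eqref{hb} and the formulas for $F$ and $G$, for small $\varepsilon$,
\[
c\big(\|\dot z\|^2+(|y|-1)^2\big)-C\delta_t^{-2}\le V\le CD^2+C\delta_t^{-2}.
\]
Thus \eqref{Vd} gives $\dot V\le-c\,\alpha_tV+C\alpha_t\delta_t^{-2}$. Since $\dot\delta_t/\delta_t=o(\alpha_t)$, we get $V\le C\delta_t^{-2}$. Hence
\begin{equation}\label{fast}
\|\dot z\|+\big||y|-1\big|+|v|\le C/\delta_t .
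\end{equation}

\emph{Step 3: the slow variables.} The equation $\ddot y+\alpha_t\dot y+(|y|^2-1)y=\chi v$ gives $\dot L+\alpha_tL=\chi\operatorname{Im}(\bar yv)$. Therefore
\[
\dot\varphi=(1-|y|^2)\dot\vartheta+\frac{\chi}{\alpha_t}\operatorname{Im}(\bar yv)+\frac{rL}{t\alpha_t}.
\]
Insert $v=\dot\lambda/\delta_t+m/B_t$. Using \eqref{fast}, $\alpha_t\delta_t\to\infty$ and $B_t\sim\delta_t/\alpha_t$, we obtain
\[
y=e^{i\varphi}+o(1),\qquad \delta_t\dot\varphi=\chi^2\operatorname{Im}\xi_2+o(1).
\]
Now \eqref{leq} and \eqref{meq} yield $\delta_t\dot\xi=\Phi(\xi)+o(1)$. For large $T$, therefore, $\xi$ cannot reach $\partial\mathcal U$. By \eqref{fast} the other conditions in \eqref{boot} cannot fail either, so $T'=\infty$.

It follows that $\delta_t\dot\varphi\ge\nu/4$. So $\varphi\to\infty$, and $x$ accumulates at every point of the circle. Moreover $\|\nabla_x\cL\|\ge\chi|\xi_1-1|-o(1)$, which is eventually bounded away from zero.

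Finally, the derivative of $1+\|z\|^2+\|\dot z\|^2+\frac12|y|^4$ is bounded in absolute value by a locally bounded multiple of this quantity. So all solutions extend back to $t_0$, and our open set of states at time $T$ comes from an open set at time $t_0$.
\end{proof}

\begin{remark}
Problem \eqref{ex} is polynomial and has linear constraints, so Theorem \ref{thm4} concerns the original dynamic of \cite{HHF}. Increasing the damping or the penalty does not restore convergence. Rescaling the constraints does, because replacing $h$ by $\rho h$ divides $\chi$ by $\rho$. For $h(x)=Ax-b$, the condition $\chi<1$ holds whenever the least singular value of $A$ exceeds the Lipschitz constant of $\nabla f$.
\end{remark}

\subsection{Case $0<r=s\le1$}

\begin{theorem}\label{thm5}
Theorems \ref{thm1} and \ref{thm2} also hold under (B), with $\mathcal O$ in place of $o$ in Theorem \ref{thm2}(i) when $s=1$. In particular, let $r=s=1$ and $2\le1/\delta<\alpha-1$, and suppose that the KKT points are nondegenerate. Then every trajectory with bounded primal part converges to a KKT pair, and
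\[
|f(x(t))-f(x^*)|+\|Ax(t)-b\|=\mathcal O(1/t^2).
\]
Outside a null set of initial states, $x^*$ is a strict local minimizer.
\end{theorem}

\begin{proof}
\emph{Boundedness.} Define $M$ as before, and let $H_0=\frac12\|\dot z\|^2+\cL(x,\lambda)$. By \eqref{H0} and the boundedness of $h$,
\[
\dot H_0\le-\tfrac12\alpha_t\|\dot z\|^2+C/\alpha_t\le-\alpha_t(H_0-CM-C\alpha_t^{-2}).
\]
Hence $\alpha_t\|\dot z\|+\|w\|\le C\sqrt M$. Since $\dot K=0$, \eqref{leq} gives $M\le C\sqrt M$. Thus $\lambda$ and $m$ are bounded. Now $V=\frac12\|\dot z\|^2+\mathcal O(1+\|\dot z\|)$, so \eqref{Vd} bounds $\dot z$. The rest of the proof of Theorem \ref{thm1} is unchanged.

For $s<1$, the proof of Theorem \ref{thm2} is unchanged too. For $s=1$, Step 3 of that proof works without the second condition in \eqref{tube}, because $S$ is constant. It remains to prove convergence and the rates when $r=s=1$.

\emph{The case $r=s=1$.} By \eqref{Eeq},
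\begin{equation}\label{E1}
t\dot E\le-\alpha\|P\dot x\|^2-(\alpha-1/\delta)\big(\|(I-P)\dot x\|^2+\|\dot\lambda\|^2\big)+C\|\dot z\|/t .
\end{equation}
Thus $\dot E\le Ct^{-3}$. Since $E\to\ell$, we have $E-\ell\ge-Ct^{-2}$.

Fix $k$ with $2<k<\min\{\alpha,2\alpha-2/\delta\}$. Let $x_j$ be the finitely many points of $Z$ with value $\ell$, and put $y_j=P(x-x_j)$. Let $\phi$ be a smooth nonincreasing function equal to $1$ on $[0,\rho]$ and to $0$ on $[2\rho,\infty)$. Put $\phi_j=\phi(\|y_j\|)$ and $X=\sum_j\phi_jy_j$. For small $\rho$ the supports are disjoint, and $\ip{X'\dot x}{\dot x}\le\|P\dot x\|^2$ because $\phi'\le0$. Let
\[
W=E-\ell+t^{-1}\ip{\tfrac k2X+\varepsilon'G}{\dot x}.
\]
For small $\varepsilon'$, chosen independently of $\rho$, \eqref{vir} and \eqref{E1} give
\[
t\dot W+kW\le-c\|\dot z\|^2-\varepsilon'\|G\|^2+k\big(F-\ell-\tfrac12\ip XG\big)+Ct^{-2}.
\]
The bracket equals
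\[
\sum_j\phi_j\big(F-\ell-\tfrac12\ip{y_j}G\big)+\Big(1-\sum_j\phi_j\Big)(F-\ell).
\]
By \eqref{tay} and $h=\mathcal O(1/t)$, the first sum is at most $C\rho\|G\|^2+C(\rho)t^{-2}$. The second term is at most $o(1)D^2$. Indeed, $\limsup F\le\ell$, and by \eqref{star} $D$ is bounded away from zero at large times at which $\sum_j\phi_j<1$. For small $\rho$ we conclude that
\[
t\dot W+kW\le-cD^2+Ct^{-2}.
\]
Since $k>2$, this gives $W\le Ct^{-2}$. Also $W\ge-Ct^{-2}-C\|\dot x\|/t$. So $tW$ is bounded below, and $\ddt(tW)\le-cD^2+Ct^{-2}$. Hence $\int^\infty D^2<\infty$, and $z(t)\to z^*$ by Theorem \ref{thm1}(iii).

Near $x^*$ we have $\|X\|+\|G\|\le C\|x-x^*\|$. In the notation of Step 2 of Theorem \ref{thm2}, this gives $V-\ell\le W+CR^2/t\le Ct^{-2}+o(R^2)$. So \eqref{Rb} holds with $\eta=t^{-2}$, and that step yields $R=\mathcal O(1/t)$ and the stated rates.
\end{proof}

\subsection{Summary of results}

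Table \ref{tab} collects the conclusions. The first four rows concern regular trajectories. Every row holds for all $\sigma\ge0$.

\begin{table}[h]
\centering
\caption{Behaviour of \eqref{dyn} without convexity}\label{tab}
\renewcommand\arraystretch{1.3}
\begin{tabular}{|l|l|l|}
\hline
Parameters & Problem & Conclusion\\
\hline
(A), $r=0$ & smooth & all cluster points are KKT points\\
\hline
(A) or (B) & nondegenerate & convergence, a.e.\ to a local minimizer\\
\hline
(B), $r=s=1$ & nondegenerate & objective and feasibility errors $\mathcal O(1/t^2)$\\
\hline
$r<s<1$ & $\theta<1/(1+r)$, $\chi<1$ & finite length and convergence\\
\hline
$r<s<1$ & \eqref{ex}, $1<\chi<\chi_0$ & an open set of rotating trajectories\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}

With growing extrapolation, the inertial primal-dual dynamic solves nonconvex equality constrained problems without a penalty and without problem-dependent coefficients. On nondegenerate problems, almost all regular trajectories select local minimizers. On degenerate problems it differs from a gradient system: a \L ojasiewicz inequality alone does not give convergence, and $1$ is the exact bound on $\chi$ below which it does.

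We have worked in finite dimension, with unit time scaling and no perturbation. The borderline $\chi=1$, the threshold for $s=1$ or $r=s$, nonlinear constraints when $r=s$, and discrete versions remain open.

\appendix
\section{Some auxiliary results}

\subsection{Differentiating the energy functions}\label{appA}

Since $JN=h$, system \eqref{dyn} reads
\begin{equation}\label{sys}
\ddot x+\alpha_t\dot x+G+J^T(e+\delta_t\dot\lambda)=0,\qquad
\ddot\lambda+\alpha_t\dot\lambda=h+\delta_t\dot h=J(N+\delta_t\dot x).
\end{equation}
By the second equation, $\tilde h=h-\dot\lambda/\delta_t$ satisfies $\delta_t\dot{\tilde h}+\tilde h=\kappa_t\dot\lambda/\delta_t$. Thus $m=B_t\tilde h$ satisfies
\begin{equation}\label{mdot}
\dot m=\dot\lambda-(1-\gamma_t)m/\delta_t,
\end{equation}
which is \eqref{meq}.

Apply $K$ to the first equation of \eqref{sys}, and use $KG=0$ and $KJ^T=I$. This gives
\[
\delta_t\ddt(\lambda+w)=-e+\dot K\dot x-(\alpha_t+s/t)K\dot x .
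\]
Since $1/t+1/\delta_t=\mathcal O(\alpha_t)$, \eqref{leq} follows. Taking the inner product of the first equation with $X$ gives \eqref{vir}.

Next multiply the two equations by $\dot x+N/\delta_t$ and $\dot\lambda+e/\delta_t$ respectively, and add. The terms containing $J$ cancel, and $\ip GN=0$. Hence
\[
\ddt\tfrac12\|\dot z\|^2+\frac{\ip N{\ddot x}+\ip e{\ddot\lambda}}{\delta_t}
=-\alpha_t\|\dot z\|^2-\frac{\alpha_t}{\delta_t}\big(\ip N{\dot x}+\ip e{\dot\lambda}\big)-\ip G{\dot x}.
\]
Together with $\dot F=\ip G{\dot x}+\ip{\dot\Lambda}h$, $\dot e=\dot\lambda-\dot\Lambda$ and $h-\dot\lambda/\delta_t=m/B_t$, this gives \eqref{Eeq}.

Finally, multiplying \eqref{dyn} by $\dot z$ gives
\begin{equation}\label{H0}
\ddt\Big(\tfrac12\|\dot z\|^2+\cL(x,\lambda)\Big)=-\alpha_t\|\dot z\|^2+2\ip h{\dot\lambda}.
\end{equation}
Subtracting the derivative of $\|m\|^2/B_t$, computed from \eqref{mdot}, we get
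\begin{equation}\label{Heq}
\dot H=-\alpha_t\|\dot z\|^2+\frac{2\|\dot\lambda\|^2}{\delta_t}+\frac{(2-\gamma_t)\|m\|^2}{B_t\delta_t}.
\end{equation}

\subsection{A technical lemma}

\begin{lemma}\label{cmp}
Let $b$ be continuous with $tb(t)\to\infty$, and let $q\ge0$. Let $u$ be a bounded, locally Lipschitz real function with $\dot u\le b(t)(-|u|+\eta(t))$ for almost all large $t$. If $\eta=\mathcal O(t^{-q})$, then $u=\mathcal O(t^{-q})$. The same holds with $o$ in place of $\mathcal O$.
\end{lemma}

\begin{proof}
Let $U=t^qu$ and $\bar\eta>\limsup t^q|\eta|$. For large $t$ we have $\dot U\le b(-\frac12|U|+\bar\eta)$. So $\dot U\le-\frac14b|U|$ whenever $|U|\ge4\bar\eta$. Since $\int^\infty b=\infty$, eventually $U\le4\bar\eta$.

If $U<-4\bar\eta$ at some large time, then afterwards $|U|\ge c\exp(\frac14\int^tb)$. This grows faster than any power of $t$, which contradicts the boundedness of $u$. Hence $\limsup|U|\le4\bar\eta$.
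\end{proof}

\begin{thebibliography}{99}

\bibitem{ACFR} H. Attouch, Z. Chbani, J. Fadili, H. Riahi, Fast convergence of dynamical ADMM via time scaling of damped inertial dynamics, J. Optim. Theory Appl. 193 (2022); arXiv:2103.12675.

\bibitem{Be} M. Bena\"im, Dynamics of stochastic approximation algorithms, S\'eminaire de Probabilit\'es XXXIII, Springer, 1999.

\bibitem{BST} J. Bolte, S. Sabach, M. Teboulle, Nonconvex Lagrangian-based optimization: monitoring schemes and global convergence, Math. Oper. Res. 43 (2018).

\bibitem{BN} R. I. Bo\c t, D.-K. Nguyen, Improved convergence rates and trajectory convergence for primal-dual dynamical systems with vanishing damping, J. Differential Equations 303 (2021); arXiv:2106.12294.

\bibitem{CEG} A. Cabot, H. Engler, S. Gadat, On the long time behavior of second order differential equations with asymptotically small dissipation, Trans. Amer. Math. Soc. 361 (2009).

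\bibitem{Fl} R. Fletcher, A class of methods for nonlinear programming with termination and convergence properties, in: Integer and Nonlinear Programming, North-Holland, 1970.

\bibitem{GM} X. Goudou, J. Munier, The gradient and heavy ball with friction dynamical systems: the quasiconvex case, Math. Program. 116 (2009).

\bibitem{HJ1} A. Haraux, M. A. Jendoubi, Convergence of solutions of second-order gradient-like systems with analytic nonlinearities, J. Differential Equations 144 (1998).

\bibitem{HJ2} A. Haraux, M. A. Jendoubi, Asymptotics for a second order differential equation with a linear, slowly time-decaying damping term, Evol. Equ. Control Theory 2 (2013).

\bibitem{He} X. He, Accelerated primal-dual dynamical systems for convex optimization with nonlinear inequality constraints, arXiv:2609.01415, 2026.

\bibitem{HHF} X. He, R. Hu, Y.-P. Fang, Perturbed inertial primal-dual dynamics with damping and scaling terms for linearly constrained convex optimization problems, arXiv preprint, 2021.

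\bibitem{HHXF} X. He, N.-J. Huang, Y.-B. Xiao, Y.-P. Fang, Trajectory convergence and $o(t^{-2})$ rates for Nesterov accelerated primal-dual dynamics without Lipschitz gradient assumption, arXiv:2605.18236, 2026.

\bibitem{HRL} M. Hong, M. Razaviyayn, J. D. Lee, Gradient primal-dual algorithm converges to second-order stationary solution for nonconvex distributed optimization over networks, ICML, 2018.

\bibitem{Lo} S. \L ojasiewicz, Une propri\'et\'e topologique des sous-ensembles analytiques r\'eels, in: Les \'Equations aux D\'eriv\'ees Partielles, CNRS, 1963.

\bibitem{MJ} M. Muehlebach, M. I. Jordan, Accelerated first-order optimization under nonlinear constraints, arXiv preprint, 2023.

\bibitem{No} T. G. Northrop, The Adiabatic Motion of Charged Particles, Interscience, 1963.

\bibitem{PB} J. C. Platt, A. H. Barr, Constrained differential optimization, Neural Information Processing Systems, 1987.

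\bibitem{RL} J. Ramirez, S. Lacoste-Julien, Dual optimistic ascent (PI control) is the augmented Lagrangian method in disguise, arXiv preprint, 2025.

\b{}ibitem{VC} M. Vaquero, J. Cort\'es, On the regularization of primal-dual dynamics in time-dependent nonconvex optimization, arXiv:2610.19916, 2026.

\bibitem{ZLC} X. Zeng, J. Lei, J. Chen, Dynamical primal-dual Nesterov accelerated method and its application to network optimization, IEEE Trans. Automat. Control 68 (2023).

\end{thebibliography}

\end{document}
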